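# A Short Proof of Strong Convergence of an Inertial Generalized $f$-Projection Algorithm in Smooth and Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Umar, Kabir and Haruna that an inertial hybrid algorithm converges strongly to a common solution, when one exists, of a maximal monotone inclusion and a generalized mixed equilibrium problem. A midpoint estimate shows that the iterates converge, and two inequalities, each used twice, identify the limit. The proof holds in every smooth and uniformly convex Banach space, for bounded inertial parameters, resolvent parameters bounded away from zero, and averaging parameters in $[0,1]$ that do not tend to $1$.

**Keywords:** Inertial algorithm, Generalized $f$-projection, Shrinking projection method, Maximal monotone operators, Generalized mixed equilibrium problems

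## 1. Introduction

Inertial algorithms, which go back to Polyak [1], extrapolate from the last two iterates before taking the next step. They are often combined with projections that force convergence in norm. This paper concerns one such combination, which solves the following two problems simultaneously.

Let $C$ be a nonempty closed convex subset of a real Banach space $E$ with dual $E^*$. Given $\Psi:C\times C\to\mathbb R$, $\Phi:C\to E^*$ and $\varphi:C\to\mathbb R$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$\Psi(x,y)+\langle y-x,\Phi x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
We write $GMEP(\Psi,\Phi,\varphi)$ for its solution set. Convex minimization and variational inequalities are special cases (see [2]).

The second problem is to find a point of $S^{-1}0=\{x:0\in Sx\}$, where $S\subset E\times E^*$ is maximal monotone. The classical method is the proximal point algorithm of Martinet [3]. Solodov and Svaiter [4] made it converge strongly in Hilbert spaces by adding a projection, and Kamimura and Takahashi [5] carried this over to Banach spaces. In 2008, Takahashi, Takeuchi and Kubota [6] introduced the shrinking projection method, which projects the initial point onto a decreasing sequence of sets. The generalized $f$-projection $\Pi^f$ was introduced by Wu and Huang [7] and used in hybrid algorithms by Li *et al.* [8].

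In 2022, Umar, Kabir and Haruna [9] studied the following algorithm, whose notation is recalled in Section 2:
$$\begin{cases}
x_{-1},x_0\in E,\quad C_0=E,\\
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
u_n=J^{-1}(\beta_nJw_n+(1-\beta_n)JJ_{r_n}w_n),\\
z_n\in C\text{ such that }\Psi(z_n,y)+\langle y-z_n,\Phi z_n\rangle+\varphi(y)-\varphi(z_n)\\
\qquad\qquad+\dfrac1{r_n}\langle y-z_n,Jz_n-Ju_n\rangle\ge0,\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:G(z,Jz_n)\le G(z,Jw_n)\},\\
x_{n+1}=\Pi^f_{C_{n+1}}x_0,\quad n\ge0.
\end{cases}\tag{1}$$
Their Theorem 3.1 states that $x_n\to\Pi^f_\Omega x_0$ if $\Omega=GMEP(\Psi,\Phi,\varphi)\cap S^{-1}0$ is nonempty. Besides standard conditions on the data, it assumes that $E$ is uniformly smooth and uniformly convex, the domain of $S$ lies in $C$, $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$, $\liminf(1-\beta_n)>0$ and $0<a\le r_n\to\infty$. Their proof invokes eight quoted lemmas. It compares the auxiliary sequences pairwise in $E$ and in $E^*$, and then identifies the limit through weakly convergent subsequences.

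The shortest earlier approach to such theorems that we know is that of Kimura and Takahashi [10], for relatively nonexpansive mappings. They first obtain convergence of the iterates from the nesting of the sets, using Mosco convergence and Tsukada's theorem [11] (see [12] for generalized projections). They then use the fact that the limit lies in every $C_n$, together with norm continuity of $J$. Kim *et al.* [13] treated generalized mixed equilibrium problems by a scheme inspired in part by [10]. Recently, Uba [14] proved convergence of inertial shrinking schemes with arbitrary bounded inertial parameters. There, a Fejér-type inequality and a condition on residuals are hypotheses, and the properties of the projection are quoted.

Motivated by these works, we keep the order of argument of [10] and remove most of what it would require for (1). A direct adaptation needs the theory of $\Pi^f$ and its continuity under Mosco convergence, a Fejér inequality for each of the two resolvents, and a separate analysis of the residuals. Two observations replace these.

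* One midpoint estimate gives existence, uniqueness and convergence of the $f$-projections together.
* The resolvent inequalities can be written for arbitrary test points. At a solution, they give the Fejér inequality. At other test points, their limits say that the limit of the iterates is a solution. Hence no residual has to be estimated in $E^*$, and the convergence of $\{u_n\}$ is never needed.

The resulting proof uses none of the lemmas of [9] without proof, and it does not need uniform smoothness, the condition on the domain of $S$, or $r_n\to\infty$.

## 2. Preliminaries

Throughout, $E$ is a smooth and uniformly convex real Banach space and $C\subset E$ is nonempty, closed and convex. Smoothness means that the norm is Gâteaux differentiable away from $0$. Uniform convexity means that unit vectors $a_n,b_n$ with $\|a_n+b_n\|\to2$ satisfy $\|a_n-b_n\|\to0$. The duality mapping $J:E\to E^*$ is defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$.

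An operator $S\subset E\times E^*$ is monotone if $\langle x-y,x^*-y^*\rangle\ge0$ for all $(x,x^*),(y,y^*)\in S$. It is maximal monotone if, in addition, it has no proper monotone extension.

**Remark 2.1.** We quote only the following classical facts.

(i) $E$ is reflexive, so its bounded closed convex subsets are weakly compact. The mapping $J$ is a strictly monotone bijection, is norm-to-weak\* continuous, and is the Gâteaux derivative of $\frac12\|\cdot\|^2$ (see [15]).

(ii) If $S$ is maximal monotone and $r>0$, then $J_r=(J+rS)^{-1}J$ is single valued and defined on all of $E$ (Rockafellar [16]).

(iii) For a real square matrix $M$, we have $\min_\lambda\max_\mu\mu^TM\lambda=\max_\mu\min_\lambda\mu^TM\lambda$, where $\lambda$ and $\mu$ range over probability vectors (von Neumann [17]).

Facts (ii) and (iii) serve only to show that the steps of (1) can be carried out.

Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
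Then $\phi(x,y)\ge(\|x\|-\|y\|)^2\ge0$ and $\phi(x,x)=0$. By Remark 2.1(i), $\phi$ is jointly norm continuous. Expanding the definition gives
$$2\langle y-v,Jv-Jw\rangle=\phi(y,w)-\phi(y,v)-\phi(v,w).\tag{2}$$

Let $f:E\to\mathbb R$ be convex and lower semicontinuous, fix $\sigma>0$, and put
$$G(y,Jx)=\phi(y,x)+2\sigma f(y).$$
The generalized $f$-projection $\Pi^f_Kx$ is the minimizer of $G(\cdot,Jx)$ on $K$. Lemma 2.4 shows that it exists and is unique for every nonempty closed convex $K$.

**Remark 2.2.** If $h$ is a real, convex and lower semicontinuous function on a nonempty convex set $K$, then $\|\cdot\|^2+h$ is bounded below on $K$ and has bounded sublevel sets. Indeed, fix $y_0\in K$ and choose $\delta>0$ such that $h\ge h(y_0)-1$ at the points of $K$ within distance $\delta$ of $y_0$. Convexity along segments from $y_0$ gives $h(y)\ge h(y_0)-1-\|y-y_0\|/\delta$ for all $y\in K$.

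We use the following conditions on a bifunction $\Gamma:C\times C\to\mathbb R$, for all $x,y,z\in C$:

$(L_1)$ $\Gamma(x,x)=0$;

$(L_2)$ $\Gamma(x,y)+\Gamma(y,x)\le0$;

$(L_3)$ $\limsup_{t\downarrow0}\Gamma(x+t(z-x),y)\le\Gamma(x,y)$;

$(L_4)$ $\Gamma(x,\cdot)$ is convex and lower semicontinuous.

The four lemmas below are known in substance, and we prove them in full. The first concerns the midpoint defect
$$\Delta(x,y)=\|x\|^2+\|y\|^2-2\Big\|\frac{x+y}2\Big\|^2.$$
Its assertion about $\phi$ is due to Kamimura and Takahashi [5].

**Lemma 2.3.** *Let $\{x_n\}$ and $\{y_n\}$ be sequences in $E$, one of which is bounded. If $\Delta(x_n,y_n)\to0$ or $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

*Proof.* The triangle inequality and the identity $\phi(x,y)-\Delta(x,y)=2\phi(\frac{x+y}2,y)$ give
$$\tfrac12(\|x\|-\|y\|)^2\le\Delta(x,y)\le\phi(x,y).$$
So in both cases $\Delta(x_n,y_n)\to0$ and $\|x_n\|-\|y_n\|\to0$. If the conclusion fails, pass to a subsequence on which $\|x_n-y_n\|\ge\varepsilon>0$ and both norms tend to a number $\rho$. Then $\rho\ge\varepsilon/2$ and $\|x_n+y_n\|\to2\rho$. The unit vectors $x_n/\|x_n\|$ and $y_n/\|y_n\|$ now contradict uniform convexity. ∎

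The next proof is the classical midpoint argument for nearest points, with the set allowed to shrink (compare [11, 12]).

**Lemma 2.4.** *Let $g=\|\cdot\|^2+h$, where $h:E\to\mathbb R$ is convex and lower semicontinuous. Let $D_1\supset D_2\supset\cdots$ be closed convex sets, possibly all equal, with nonempty intersection $D$. Then $g$ has exactly one minimizer $\hat x$ on $D$. If $y_n$ minimizes $g$ on $D_n$ for each $n$, then $y_n\to\hat x$.*

*Proof.* By Remark 2.2, the numbers $m_n=\inf_{D_n}g$ are finite. They increase to a limit $m\le\inf_Dg$. Take any $y_n\in D_n$ with $g(y_n)\to m$. Such sequences exist, and they are bounded by Remark 2.2. For $k\ge n$, the midpoint of $y_n$ and $y_k$ lies in $D_n$, so convexity of $h$ gives
$$\Delta(y_n,y_k)\le g(y_n)+g(y_k)-2m_n.$$
The right side tends to $0$ as $n\to\infty$, uniformly in $k\ge n$. By Lemma 2.3, $\{y_n\}$ is Cauchy. Its limit lies in $D$, and by lower semicontinuity $g$ is at most $m$ there. Thus $m=\min_Dg$, and every such sequence converges to a minimizer on $D$. A sequence alternating between two minimizers is of this kind, so the minimizer is unique. ∎

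The following lemma is a form of Minty's argument [18] (see also [2]).

**Lemma 2.5.** *Let $\Gamma$ satisfy $(L_1)$–$(L_4)$, and let $h:E\to\mathbb R$ be Gâteaux differentiable at $z\in C$. If $\Gamma(y,z)\le h(y)-h(z)$ for all $y\in C$, then $\Gamma(z,y)+\langle y-z,h'(z)\rangle\ge0$ for all $y\in C$.*

*Proof.* For $y\in C$ and $0<t<1$, put $y_t=z+t(y-z)$. By $(L_1)$, $(L_4)$ and the hypothesis,
$$0\le t\Gamma(y_t,y)+(1-t)\Gamma(y_t,z)\le t\Gamma(y_t,y)+(1-t)(h(y_t)-h(z)).$$
Divide by $t$, let $t\downarrow0$ and use $(L_3)$. ∎

The last lemma goes back to Blum and Oettli [2] (see also [19]). It is needed only to show that the point $z_n$ in (1) is well defined.

**Lemma 2.6.** *Let $\Gamma$ satisfy $(L_1)$–$(L_4)$, and let $u\in E$ and $r>0$. There is exactly one $z\in C$ such that*
$$\Gamma(z,y)+\tfrac1r\langle y-z,Jz-Ju\rangle\ge0,\quad\forall y\in C.$$

*Proof.* Put $h=\phi(\cdot,u)/(2r)$, so that $h'(z)=(Jz-Ju)/r$, and put $\Theta(y,z)=\Gamma(y,z)+h(z)-h(y)$. By Lemma 2.5, any common point of the sets
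$$K_y=\{z\in C:\Theta(y,z)\le0\},\quad y\in C,$$
is a solution. These sets are closed and convex, and they are bounded by Remark 2.2. Hence they are weakly compact, and it suffices to intersect finitely many of them.

Given $y_1,\dots,y_k\in C$, let $M_{ij}=\Theta(y_i,y_j)$. By $(L_2)$, $M_{ij}+M_{ji}\le0$, so $\mu^TM\mu\le0$ for every probability vector $\mu$. By Remark 2.1(iii), some probability vector $\lambda$ has $(M\lambda)_i\le0$ for all $i$. Convexity gives $\Theta(y_i,\sum_j\lambda_jy_j)\le(M\lambda)_i\le0$, as required.

If $z$ and $z'$ are solutions, test each against the other and add. By $(L_2)$, $\langle z-z',Jz-Jz'\rangle\le0$, so $z=z'$. ∎

## 3. Strong Convergence Theorem

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a smooth and uniformly convex real Banach space $E$. Let $\Psi:C\times C\to\mathbb R$ satisfy $(L_1)$–$(L_4)$, let $\Phi:C\to E^*$ be continuous and monotone, and let $\varphi:C\to\mathbb R$ and $f:E\to\mathbb R$ be convex and lower semicontinuous. Let $S\subset E\times E^*$ be maximal monotone, and suppose that*
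$$\Omega:=GMEP(\Psi,\Phi,\varphi)\cap S^{-1}0\ne\emptyset.$$
*Let $\{\alpha_n\}\subset\mathbb R$ be bounded, let $\{\beta_n\}\subset[0,1]$ satisfy $\limsup_{n\to\infty}(1-\beta_n)>0$, and let $r_n\ge a>0$. Then the sequence $\{x_n\}$ in (1) is well defined and converges strongly to $\Pi^f_\Omega x_0$.*

*Proof.* Put $g=G(\cdot,Jx_0)$, which has the form required in Lemma 2.4, and
$$\Gamma(x,y)=\Psi(x,y)+\langle y-x,\Phi x\rangle+\varphi(y)-\varphi(x).$$
Clearly $\Gamma$ satisfies $(L_1)$ and $(L_4)$. It satisfies $(L_2)$ because $\Phi$ is monotone, and $(L_3)$ because $\Phi$ is continuous and $-\varphi$ is upper semicontinuous. So once $x_{n-1}$ and $x_n$ are known, the points $w_n$, $v_n:=J_{r_n}w_n$, $u_n$ and $z_n$ are defined, by Remark 2.1 and Lemma 2.6. The function $f$ cancels in the definition of $C_{n+1}$, leaving
$$C_{n+1}=\{z\in C_n:\phi(z,z_n)\le\phi(z,w_n)\}.$$
The difference of the two sides is continuous and affine in $z$, so these sets are closed and convex.

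**Step 1: Two inequalities.** We have $(Jw_n-Jv_n)/r_n\in Sv_n$. For $(y,y^*)\in S$, monotonicity gives $r_n\langle v_n-y,y^*\rangle\le\langle y-v_n,Jv_n-Jw_n\rangle$. By (2),
$$2r_n\langle v_n-y,y^*\rangle\le\phi(y,w_n)-\phi(y,v_n)-\phi(v_n,w_n),\quad\forall(y,y^*)\in S.\tag{3}$$

For $y\in C$, condition $(L_2)$, the definition of $z_n$ and (2) give
$$2r_n\Gamma(y,z_n)\le2\langle y-z_n,Jz_n-Ju_n\rangle\le\phi(y,u_n)-\phi(y,z_n).$$
Since $Ju_n=\beta_nJw_n+(1-\beta_n)Jv_n$ and the squared norm of $E^*$ is convex, it follows that
$$2r_n\Gamma(y,z_n)\le\beta_n\phi(y,w_n)+(1-\beta_n)\phi(y,v_n)-\phi(y,z_n),\quad\forall y\in C.\tag{4}$$

Let $p\in\Omega$. Take $(y,y^*)=(p,0)$ in (3) and $y=p$ in (4). Both left sides are nonnegative. Adding $1-\beta_n$ times (3) to (4), we obtain
$$0\le(1-\beta_n)\phi(v_n,w_n)\le\phi(p,w_n)-\phi(p,z_n).\tag{5}$$
Thus $\Omega\subset C_n$ implies $\Omega\subset C_{n+1}$, and then $x_{n+1}$ exists by Lemma 2.4. By induction, the algorithm is well defined and $\Omega\subset D:=\bigcap_nC_n$.

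**Step 2: Convergence.** By Lemma 2.4, $\{x_n\}$ converges to the unique minimizer $\hat x$ of $g$ on $D$. Since $\{\alpha_n\}$ is bounded, $w_n\to\hat x$. Since $\hat x\in C_{n+1}$,
$$\phi(\hat x,z_n)\le\phi(\hat x,w_n)\to0.$$
Hence $z_n\to\hat x$ by Lemma 2.3, and in particular $\hat x\in C$. By continuity of $\phi$, the right side of (5) tends to $0$.

From now on, let $n$ run through an infinite set of indices on which $1-\beta_n$ is bounded away from $0$. Then (5) gives $\phi(v_n,w_n)\to0$, so $v_n\to\hat x$ by Lemma 2.3.

**Step 3: The limit.** As $w_n$, $v_n$ and $z_n$ all tend to $\hat x$, the right sides of (3) and (4) tend to $0$ for each fixed $y$. Dividing by $2r_n\ge2a$ and using $(L_4)$, we get
$$\langle\hat x-y,y^*\rangle\le0,\quad\forall(y,y^*)\in S,\qquad\text{and}\qquad\Gamma(y,\hat x)\le0,\quad\forall y\in C.$$
The first inequality gives $0\in S\hat x$, by maximality. The second gives $\hat x\in GMEP(\Psi,\Phi,\varphi)$, by Lemma 2.5 with $h=0$. So the unique minimizer of $g$ on $D$ lies in the subset $\Omega$, and it is therefore the unique minimizer of $g$ on $\Omega$. That is, $\hat x=\Pi^f_\Omega x_0$. ∎

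**Remark 3.2.** Theorem 3.1 contains [9, Theorem 3.1], since each of its hypotheses follows from the corresponding one there. The point $x_{-1}$, which is not specified in [9], is arbitrary. The condition in [9] that $C$ lie in the interior of the domain of $f$ is automatic for real-valued $f$. One may also let $f$ take the value $+\infty$ outside $C$, defining $C_{n+1}$ with $f$ cancelled, because the proof of Lemma 2.4 only needs $g$ to be finite at some point of $D$.

**Corollary 3.3.** *Let $E$, $f$, $S$ and the parameters be as in Theorem 3.1, with $S^{-1}0\ne\emptyset$. If the step defining $z_n$ in (1) is replaced by $z_n=u_n$, then $x_n\to\Pi^f_{S^{-1}0}x_0$.*

*Proof.* Take $C=E$ and $\Psi=0$, $\Phi=0$, $\varphi=0$. The inequality defining $z_n$ then says that $Jz_n=Ju_n$. ∎

In both results, $\alpha_n=0$ gives the algorithm without inertia, and $f=0$ gives the algorithm with the ordinary generalized projection.

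## 4. Application

The applications given in [9] hold under the hypotheses of Theorem 3.1. In each case we assume that the set $\Omega$ described is nonempty.

### 4.1. Maximal monotone operators and equilibrium problems

If $\Phi=0$ and $\varphi=0$, then $x_n\to\Pi^f_\Omega x_0$, where $\Omega$ consists of the zeros $x\in C$ of $S$ with $\Psi(x,y)\ge0$ for all $y\in C$.

### 4.2. Maximal monotone operators and convex optimization problems

If $\Psi=0$ and $\Phi=0$, then $x_n\to\Pi^f_\Omega x_0$, where $\Omega$ consists of the zeros of $S$ that minimize $\varphi$ on $C$.

### 4.3. Maximal monotone operators and variational inequality problems

If $\Psi=0$ and $\varphi=0$, then $x_n\to\Pi^f_\Omega x_0$, where $\Omega$ consists of the zeros $x\in C$ of $S$ with $\langle y-x,\Phi x\rangle\ge0$ for all $y\in C$.

## 5. Conclusion

The theorem of Umar, Kabir and Haruna [9] follows from minimization over nested sets and the inequalities (3) and (4). The order of the argument, including the use of only a subsequence of $\{\beta_n\}$, is that of Kimura and Takahashi [10]. At a solution, (3) and (4) are consequences of the known resolvent inequalities of Kohsaka and Takahashi [20] and of Takahashi and Zembayashi [19]. Bounded inertial parameters appear in [14], and the condition $r_n\to\infty$ was removed for a different proximal algorithm in [21].

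The simplification lies in keeping the test point in (3) and (4) free, and in treating the projection only as a minimizer. The proof needs no Mosco convergence, no variational characterization of $\Pi^f$, no preliminary proof that $\Omega$ is closed and convex, and no norm continuity of $J$. Steps 1–3 extract no weak cluster points. They also avoid the inequality $G(x_{n+1},Ju_n)\le G(x_{n+1},Jw_n)$, which [9] attributes to the definition of $C_{n+1}$, although that definition involves $z_n$ in place of $u_n$.
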